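\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\tn}[1]{{|\!|\!| #1 |\!|\!|}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bPi}{\boldsymbol{\Pi}}
\allowdisplaybreaks

\begin{document}

\title{Spectral Convergence of Decentralized Learning: A Short Proof by the Triangle Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In decentralized machine learning (DML), devices train a common model by combining stochastic gradient steps with averaging over links that fail at random. Zhai, Hu, Ni, Yuan, and Wang bounded the ergodic gradient norm of this process, for non-convex losses, in terms of the second eigenvalue of the expected squared mixing matrix. This paper gives a short, self-contained proof of their theorem, with its stated constants and over its whole range of learning rates. We measure the disagreement among devices in one root-mean-square norm over the entire trajectory. In this norm, a single triangle inequality bounds the disagreement by a fraction of itself plus a constant. What remains is the ordinary descent argument for stochastic gradient descent (SGD). The proof needs no products of mixing matrices, tuned Young inequality, consensus recursion to be solved, or Lyapunov function. It also gives a stronger bound: for $N$ devices, the admissible learning rate is $6\sqrt N$ times larger, and the network term is at least $N$ times smaller.
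\end{abstract}

\section{Introduction}

Decentralized machine learning (DML) replaces the server of federated learning by exchanges between neighboring devices. When the links are unreliable, as in satellite constellations, the mixing matrix that describes these exchanges is random. The main theorem of Zhai \emph{et al.}~\cite[Theorem~1]{zhai} bounds the effect of this randomness on non-convex training through one number, the largest nontrivial eigenvalue $\rho$ of the expected squared mixing matrix. Their design of aggregation weights rests on this theorem.

\subsection{Motivation and Challenges}

The average of the local models performs stochastic gradient descent (SGD) with a bias, because each device evaluates its gradient at a different point. Biased SGD takes only a few lines to analyze. The difficulty is to bound the disagreement that causes the bias. Disagreement changes the local gradients, which in turn create disagreement in later rounds, while mixing counteracts this only in mean square. Most of the length of existing proofs is spent on this feedback loop.

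\subsection{Related Work}

One line of analysis unrolls the iteration. Lian \emph{et al.}~\cite{lian} wrote the disagreement as a sum of past gradients multiplied by powers of a fixed mixing matrix. They estimated the diagonal and cross terms of its square and absorbed the resulting gradient norms into the descent inequality. Ye \emph{et al.}~\cite{ye} obtained a spectral convergence bound for unreliable links. The bound of~\cite{zhai}, which also appears in~\cite{zhai2}, has constants of the same form as those of~\cite{lian}.\footnote{The version of~\cite{zhai} available to us refers to an appendix that it does not include. Our comparisons of proofs therefore concern the other works cited here.}

A shorter and now standard analysis uses a recursion for the squared disagreement. Koloskova \emph{et al.}~\cite[Lemmas~11 and~12]{kol} proved a descent lemma and a consensus recursion, and combined them by a summation argument. Their setting is more general than ours and includes local updates. Under uniform heterogeneity bounds, the gradient norm can be kept out of the consensus estimate; see Le Bars \emph{et al.}~\cite{lebars} and Li and Wai~\cite{liwai}. This decoupled argument is the simplest earlier route that we know, and the closest to ours. The recent analysis of Takezawa \emph{et al.}~\cite{take} sharpens the dependence on the topology by means of a family of squared recursions.

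The tools used here have their own history. Closing a feedback loop in a norm on finite trajectories is the small-gain method of Zames~\cite{zames}. Nedi\'c \emph{et al.}~\cite{nos} applied it, with weighted supremum norms, to gradient tracking for strongly convex losses. Also under strong convexity, Larsson and Michelusi~\cite{lm} analyzed decentralized gradient methods using root-mean-square errors and Minkowski's inequality, and Ren \emph{et al.}~\cite{ren} used unsquared consensus errors. The mean-square contraction of random averaging is from Boyd \emph{et al.}~\cite{boyd}. Our descent step is that of Ghadimi and Lan~\cite{gl}, with the bias treated as in~\cite{lian,as}.

\subsection{Contribution}

We show that a small-gain argument in a suitable norm reduces the consensus analysis for non-convex losses and random links to one linear inequality. This has two outcomes.
\begin{itemize}
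\item \textit{A short proof at full strength:} We prove \cite[Theorem~1]{zhai} with its original constants. The complete proof is Appendix~\ref{app:main}. It has no auxiliary lemma and no parameter to tune, and it invokes no earlier convergence result.
\item \textit{A stronger bound:} The same proof removes the factor $6\sqrt N$ from the condition on the learning rate and the factor $N$ from the network term.
\end{itemize}

Section~II describes the model, and Section~III states the theorem. Section~IV compares the proof with earlier ones and records some refinements. Section~V concludes, and the appendices contain the proofs.

\textbf{Notation:} We write $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean and Frobenius norms, $\one$ for the vector of $N$ ones, and $\odot$ for the entrywise product. The operator $\mathrm{Diag}$ keeps the diagonal of a matrix. The orthogonal projection onto $\one^\perp$ is $\bPi=\mathbf I-\one\one^\top/N$. A bar over a vector denotes the average over devices, as in $\bar\w_t=\frac1N\sum_i\w_{i,t}$.

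\section{System Model}

\subsection{Learning over Random Links}

A network of $N\ge2$ devices seeks to minimize
\[
\cL(\w)=\frac1N\sum_{i=1}^N\cL_i(\w),\qquad \cL_i(\w)=\E\,\ell(\w,\zeta_i),
\]
over $\w\in\mathbb R^d$, where $\zeta_i$ is a sample from the data of device $i$. Let $\cL^*=\inf\cL>-\infty$.

In round $t$, device $i$ holds a model $\w_{i,t}$ and draws a mini-batch $\zeta_{i,t}$. The working links are recorded in a random symmetric matrix $\mathbf M_t=[m_{ij,t}]\in\{0,1\}^{N\times N}$ with zero diagonal, whose distribution does not depend on $t$. Given symmetric weights $\mathbf A=[a_{ij}]$ and a learning rate $\eta>0$, the update is
\begin{align*}
\w_{i,t+1}=\w_{i,t}&+\sum_{j\ne i}a_{ij}m_{ij,t}(\w_{j,t}-\w_{i,t})\\
&-\eta\nabla\ell(\w_{i,t},\zeta_{i,t}).
\end{align*}
In~\cite{zhai}, distinct links fail independently within a round. We do not need this.

\subsection{Sampling and Initialization}\label{sec:conv}

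We use the usual conventions of decentralized SGD, which are implicit in~\cite{zhai}. All devices start from the same point $\bar\w_0$, and $\cL_0=\cL(\bar\w_0)$. The stochastic gradients are unbiased. All mini-batches $\zeta_{i,t}$ and link matrices $\mathbf M_t$ are mutually independent. Section~\ref{sec:need} shows that the bound of~\cite{zhai} is false without the common start or without independent sampling across devices. We write $\E_t$ for expectation conditional on rounds $0,\dots,t-1$.

\subsection{Matrix Form of the Update}

Let $\bW_t$ and $\bG_t$ be the $d\times N$ matrices with columns $\w_{i,t}$ and $\nabla\ell(\w_{i,t},\zeta_{i,t})$. Then
\begin{equation}\label{eq:update}
\bW_{t+1}=\bW_t\bP_t-\eta\bG_t,
\end{equation}
where $\bP_t=\mathbf I+\mathbf A\odot\mathbf M_t-\mathrm{Diag}(\mathbf A\mathbf M_t)$. This matrix is symmetric and its rows sum to one, so
\begin{equation}\label{eq:commute}
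\bP_t\one=\one,\qquad \bP_t\bPi=\bPi\bP_t .
\end{equation}

\section{Spectral Convergence Bound}

We work under the three assumptions of~\cite{zhai}.

\begin{assumption}[Smoothness]\label{as:1}
Every $\cL_i$ is differentiable, and $\nabla\cL_i$ is $L$-Lipschitz for some $L>0$.
\end{assumption}

\begin{assumption}[Noise and Heterogeneity]\label{as:2}
For every $\w\in\mathbb R^d$,
\begin{align*}
\E\|\nabla\ell(\w,\zeta_i)-\nabla\cL_i(\w)\|^2&\le\sigma^2\quad\text{for all }i,\\
\frac1N\sum_{i=1}^N\|\nabla\cL_i(\w)-\nabla\cL(\w)\|^2&\le\delta^2 .
\end{align*}
\end{assumption}

\begin{assumption}[Mean-Square Mixing]\label{as:3}
The matrix $\mathbf A$ is symmetric and doubly stochastic. The eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ of $\overline{\bP^2}=\E[\bP_t^2]$ satisfy $\rho=\max_{k\ge2}|\lambda_k|<1$.
\end{assumption}

Assumption~\ref{as:2} bounds the heterogeneity only on average over devices, so it also covers a bound imposed on each device. In Assumption~\ref{as:3}, $\one$ is an eigenvector of the symmetric matrix $\overline{\bP^2}$ with eigenvalue one. Since $\rho<1$, this eigenvalue is $\lambda_1$, and hence
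\begin{equation}\label{eq:rayleigh}
\E\|\boldsymbol x^\top\bP_t\|^2=\boldsymbol x^\top\overline{\bP^2}\boldsymbol x\le\rho\|\boldsymbol x\|^2
\quad\text{for all }\boldsymbol x\perp\one .
\end{equation}
The gradients grow at most linearly, the noise has bounded variance, and $\bP_t$ takes finitely many values. Every iterate therefore has a finite second moment, and all expectations below are finite.

For $T\ge1$, the quantity to be bounded is
\[
\mathcal G_T=\frac1T\sum_{t=0}^{T-1}\E\|\nabla\cL(\bar\w_t)\|^2 .
\]

\begin{theorem}[Ergodic Convergence over Random Links]\label{thm}
Let Assumptions~\ref{as:1}--\ref{as:3} hold. If $\gamma:=1-\sqrt\rho-\eta L>0$, then
\begin{equation}\label{eq:strong}
\mathcal G_T\le\frac{2(\cL_0-\cL^*)}{\eta T}+\frac{\eta L\sigma^2}{N}+\frac{\eta^2L^2(\sigma^2+\delta^2)}{\gamma^2}.
\end{equation}
In particular, if $\eta<(1-\sqrt\rho)/(6L\sqrt N)$, then
\begin{equation}\label{eq:source}
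\mathcal G_T\le\frac{1}{\frac12-9\Gamma}\left(\frac{\cL_0-\cL^*}{\eta T}+\frac{\eta L\sigma^2}{2N}+\sigma^2\Gamma+9\delta^2\Gamma\right),
\end{equation}
where
\[
\Gamma=\frac{N\eta^2L^2}{(1-\sqrt\rho)^2-18N\eta^2L^2}.
\]
\end{theorem}
\begin{proof}
The proof is given in Appendix~\ref{app:main}.
\end{proof}

The second assertion is \cite[Theorem~1]{zhai}. We call the last term of \eqref{eq:strong} the network term.

\section{Comparison and Refinements}

\subsection{Comparison with Earlier Proofs}

Let $\bD_t=\bW_t\bPi$ be the disagreement, which obeys $\bD_{t+1}=\bD_t\bP_t-\eta\bG_t\bPi$. Even in its decoupled form, the standard argument treats this identity in four steps.
\begin{enumerate}
\item It squares the identity and applies Young's inequality with weights $1+\alpha$ and $1+\alpha^{-1}$.
\item It splits the squared gradient term again, into disagreement, heterogeneity, and noise.
\item It chooses $\alpha$ from the spectral gap and restricts $\eta$ so that the inflated coefficient of $\E\|\bD_t\|_F^2$ stays below one.
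\item It solves or sums the resulting recursion, or builds it into a Lyapunov function.
\end{enumerate}
These steps are replaced here by inequality \eqref{eq:loop}, which reads
\[
\tn{\bD}\le\sqrt\rho\,\tn{\bD}+\eta L\tn{\bD}+\eta\sqrt{\sigma^2+\delta^2}.
\]
The norm $\tn{\cdot}$ is the root mean square over devices, rounds, and randomness, and each term on the right comes from one assumption. The norm is not squared, so there are no cross terms to split and no weights to choose. It includes the time average, so the same number $\tn{\bD}$ appears on both sides and no recursion remains. The descent step is the standard one.

\subsection{Role of the Conventions}\label{sec:need}

The common start cannot be omitted from \eqref{eq:source}. Take $N=2$, $d=1$, exact gradients, and $\cL_1=\cL_2$, equal to $w^2/2$ for $w\ge0$ and to $w^2/4$ for $w<0$. Start the devices at $1$ and $-1$. Then $\cL_0=\cL^*$ and $\bar w_1=-\eta/4$, so $\mathcal G_2=\eta^2/128$. However, Assumption~\ref{as:2} holds for arbitrarily small $\sigma$ and $\delta$, and the right side of \eqref{eq:source} tends to zero with them.

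Independent sampling across devices is also needed. Take $\cL_i(w)=w^2/2$, start at zero, and give all devices the same gradient noise, equal to $\sigma$ times a fresh random sign in each round. The local models then coincide, and $\mathcal G_T\to\eta\sigma^2/(2-\eta)$ as $T\to\infty$. The right side of \eqref{eq:source} is $\eta\sigma^2/N+\mathcal O(\eta^2)$, which is smaller when $N\ge3$ and $\eta$ is small.

\subsection{Refinements of the Network Term}

Small changes to \eqref{eq:loop} give further bounds. None of them is needed for Theorem~\ref{thm}.

\begin{proposition}\label{prop}
Let Assumptions~\ref{as:1}--\ref{as:3} hold, and let $\gamma>0$. The network term in \eqref{eq:strong} can be replaced by either of
\begin{equation}\label{eq:refine}
\eta^2L^2\left(\frac{\sigma^2}{\gamma}+\frac{\delta^2}{\gamma^2}\right),\qquad
\frac{\eta^2L^2(\sigma^2+\delta^2)}{(1-\sqrt\rho)^2-\eta^2L^2}.
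\end{equation}
For arbitrary deterministic initial models, \eqref{eq:strong} holds with the network term
\begin{equation}\label{eq:init}
\frac{L^2}{\gamma^2}\left(\eta\sqrt{\sigma^2+\delta^2}+\frac{\|\bW_0\bPi\|_F}{\sqrt{NT}}\right)^2 .
\end{equation}
\end{proposition}
\begin{proof}
The proof is given in Appendix~\ref{app:refine}.
\end{proof}

Put $p=1-\rho$. If $\eta L\le(1-\sqrt\rho)/2$, then $\gamma\ge p/4$, and the first expression in \eqref{eq:refine} is $\mathcal O(\eta^2L^2(\sigma^2/p+\delta^2/p^2))$. This matches the dependence on the spectral gap obtained in~\cite{kol}. The second expression has the form of $(\sigma^2+\delta^2)\Gamma$ with the factors $N$ and $18$ removed.

\section{Conclusion}

We proved the spectral convergence theorem of~\cite{zhai} from one triangle inequality for the disagreement and the standard descent inequality for the average model. The resulting bound is stronger than the original and remains increasing in $\rho$. It therefore supports the same design rule, to choose aggregation weights that make $\rho$ small, over a wider range of learning rates.

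\appendices

\section{Proof of Theorem~\ref{thm}}\label{app:main}

For a sequence $\mathbf Y=(\mathbf Y_t)_{t=0}^{T-1}$ of random $d\times N$ matrices, define
\[
\tn{\mathbf Y}=\Bigg(\frac1{NT}\sum_{t=0}^{T-1}\E\|\mathbf Y_t\|_F^2\Bigg)^{1/2}.
\]
This is an $L^2$ norm, so it satisfies the triangle inequality. Right multiplication by the projection $\bPi$ does not increase it. Products of sequences are taken round by round.

Let $\bD_t=\bW_t\bPi$, whose columns are $\w_{i,t}-\bar\w_t$, and let $\g_t=\nabla\cL(\bar\w_t)$. Write
\[
\bG_t=\g_t\one^\top+\bB_t+\bH_t+\bZ_t,
\]
where the bias $\bB_t$, heterogeneity $\bH_t$, and noise $\bZ_t$ have columns
\begin{align*}
\bb_{i,t}&=\nabla\cL_i(\w_{i,t})-\nabla\cL_i(\bar\w_t),\\
\boldsymbol h_{i,t}&=\nabla\cL_i(\bar\w_t)-\g_t,\\
\z_{i,t}&=\nabla\ell(\w_{i,t},\zeta_{i,t})-\nabla\cL_i(\w_{i,t}).
\end{align*}
With $s=\sqrt{\sigma^2+\delta^2}$, Assumptions~\ref{as:1}, \ref{as:2}, and~\ref{as:3} give, respectively,
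\begin{equation}\label{eq:three}
\tn{\bB}\le L\tn{\bD},\quad \tn{\bH+\bZ}\le s,\quad \tn{\bD\bP}\le\sqrt\rho\,\tn{\bD}.
\end{equation}
In the second bound the cross term vanishes, since $\E_t\bZ_t=\mathbf 0$ and $\bH_t$ is determined by the past. The third is \eqref{eq:rayleigh} applied to the rows of $\bD_t$, which are orthogonal to $\one$ and independent of $\bP_t$.

\textit{Step 1: Disagreement.}
Multiply \eqref{eq:update} on the right by $\bPi$. By \eqref{eq:commute} and $\one^\top\bPi=\mathbf 0$,
\begin{equation}\label{eq:D}
\bD_{t+1}=\bD_t\bP_t-\eta\bB_t\bPi-\eta(\bH_t+\bZ_t)\bPi .
\end{equation}
Since $\bD_0=\mathbf 0$, the norm of $\bD=(\bD_0,\dots,\bD_{T-1})$ is at most that of $\bD^+=(\bD_1,\dots,\bD_T)$. The triangle inequality and \eqref{eq:three} give
\begin{equation}\label{eq:loop}
\tn{\bD}\le\tn{\bD^+}\le\sqrt\rho\,\tn{\bD}+\eta L\tn{\bD}+\eta s .
\end{equation}
Hence $\tn{\bD}\le\eta s/\gamma$, and so $\tn{\bB}\le\eta Ls/\gamma$.

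\textit{Step 2: Descent.}
Multiply \eqref{eq:update} on the right by $\one/N$. The columns of $\bH_t$ sum to zero, so
\[
\bar\w_{t+1}=\bar\w_t-\eta(\g_t+\bar\bb_t+\bar\z_t).
\]
Given the past, the $\z_{i,t}$ are independent and centered. Thus $\E_t\bar\z_t=\mathbf 0$ and $\E_t\|\bar\z_t\|^2\le\sigma^2/N$. The $L$-smoothness of $\cL$ gives
\begin{align*}
&\E_t\cL(\bar\w_{t+1})-\cL(\bar\w_t)\\
&\quad\le-\eta\langle\g_t,\g_t+\bar\bb_t\rangle+\frac{\eta^2L}{2}\Big(\|\g_t+\bar\bb_t\|^2+\frac{\sigma^2}{N}\Big)\\
&\quad\le\frac\eta2\Big(\|\bar\bb_t\|^2-\|\g_t\|^2+\frac{\eta L\sigma^2}{N}\Big),
\end{align*}
where the last line uses $\eta L\le1$ and the identity $\|\g+\bb\|^2-2\langle\g,\g+\bb\rangle=\|\bb\|^2-\|\g\|^2$. Take expectations, average over $t$, and use $\cL(\bar\w_T)\ge\cL^*$ to obtain
\begin{equation}\label{eq:descent}
\mathcal G_T\le\frac{2(\cL_0-\cL^*)}{\eta T}+\frac{\eta L\sigma^2}{N}+\frac1T\sum_{t=0}^{T-1}\E\|\bar\bb_t\|^2 .
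\end{equation}
Since $\|\bar\bb_t\|^2\le\|\bB_t\|_F^2/N$, the last term is at most $\tn{\bB}^2\le(\eta Ls/\gamma)^2$. This proves \eqref{eq:strong}.

\textit{Step 3: Constants.}
Suppose that $\eta<(1-\sqrt\rho)/(6L\sqrt N)$, that is, $u:=N\eta^2L^2/(1-\sqrt\rho)^2<1/36$. Then $\Gamma=u/(1-18u)$ lies in $[u,1/18)$, so the prefactor in \eqref{eq:source} is at least $2$. Also $\gamma>\frac56(1-\sqrt\rho)$, so
\[
\frac{\eta^2L^2}{\gamma^2}\le\frac{36u}{25N}\le\frac{2\Gamma}{N}.
\]
Thus \eqref{eq:strong} implies \eqref{eq:source} term by term. \hfill$\square$

\section{Proof of Proposition~\ref{prop}}\label{app:refine}

Inequality \eqref{eq:descent} does not use the common start. In each case it suffices to bound its last term, which is at most $L^2\tn{\bD}^2$.

For the first expression in \eqref{eq:refine}, note that $\bZ_t$ is centered given both the past and $\bP_t$. Its contribution to \eqref{eq:D} is therefore orthogonal to the other terms. Applying the triangle inequality to those terms only, and then convexity of the square, gives
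\begin{align*}
\tn{\bD}^2&\le\big((1-\gamma)\tn{\bD}+\eta\delta\big)^2+\eta^2\sigma^2\\
&\le(1-\gamma)\tn{\bD}^2+\eta^2\delta^2/\gamma+\eta^2\sigma^2 .
\end{align*}
Hence $\tn{\bD}^2\le\eta^2(\sigma^2/\gamma+\delta^2/\gamma^2)$.

For the second expression, put $\kappa=\eta L/(1-\sqrt\rho)<1$ and $\beta=\tn{\bB\bPi}$. Keeping $\beta$ in place of its upper bound $L\tn{\bD}$ in \eqref{eq:loop} gives $\tn{\bB}\le L\tn{\bD}\le\kappa(\beta+s)$. By the Pythagorean theorem, the last term of \eqref{eq:descent} equals
\[
\tn{\bB}^2-\beta^2\le\kappa^2(\beta+s)^2-\beta^2\le\frac{\kappa^2s^2}{1-\kappa^2},
\]
because the quadratic in $\beta$ is largest at $\beta=\kappa^2s/(1-\kappa^2)$.

For arbitrary initial models, let $\varepsilon=\|\bD_0\|_F/\sqrt{NT}$. Then $\tn{\bD}^2\le\tn{\bD^+}^2+\varepsilon^2$, so $\tn{\bD}\le\tn{\bD^+}+\varepsilon$. The second inequality in \eqref{eq:loop} now gives $\gamma\tn{\bD}\le\eta s+\varepsilon$, which proves \eqref{eq:init}. \hfill$\square$

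\end{document}
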